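# A Short Proof that Cross-Group Link Recommendations Raise Welfare in Large, Highly Unequal Professional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Hays, Hu, Immorlica and Perdomo model a professional network in which privileged and unprivileged individuals form costly links and a platform makes some links free. Their main theorem concerns large populations, sufficiently unequal groups and a suitable interval of link costs. It says that every equilibrium with cross-group recommendations has higher total and minimum utility than every equilibrium with no recommendations, or with sufficiently fewer cross-group ones.

We give a short, self-contained proof that avoids their reciprocity lemma. Like their proof, it assumes that privileged individuals sometimes lack an opportunity. The theorem as stated follows from one double count, on an interval of costs that we choose. We also treat the small costs considered in the original proof, with thresholds that depend on the opportunity distributions. There, two brief extremal arguments show that each additional cross-group recommendation per unprivileged individual raises both measures of welfare.

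## 1 Introduction

People often find work through their contacts, so a platform that recommends contacts affects who finds work. The net effect of a recommendation is not obvious. It gives two people a new source of opportunities, but it dilutes what each can offer to others, who may respond by changing their own links.

Dwork, Hays, Hu, Immorlica and Perdomo (2025), henceforth DHHIP, study this trade-off in a game with a privileged and an unprivileged group. Their main result, Propositions 5.1 and 5.2, is that cross-group recommendations improve welfare when the population is large, the groups are sufficiently unequal and link costs lie in a suitable interval. The difficulty is that the comparison ranges over all equilibria.

Their proof begins with a reciprocity lemma, obtained by sorting individuals into cells of a grid. It says that almost everyone gives each contact about as much as they receive. The lemma leads to implicit inequalities for degrees, then to four utility bounds, and finally to a separate argument for each proposition. We show that reciprocity is not needed.

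**Our contributions.** We prove both propositions, for both notions of welfare and with the original order of quantifiers (Theorem 4.1). We choose costs at which privileged individuals pay for no links. A double count then shows that a segregated unprivileged group gains very little from its network, and a single free privileged contact is worth more (Proposition 4.2).

The statement leaves the interval of costs free, but the original proof addresses a harder case, in which privileged individuals pay for many links. We prove the result there too (Proposition 4.3). The thresholds in this case depend on the opportunity distributions, and an example shows that some such dependence is unavoidable. The only structural input is a degree estimate, proved by examining one vertex of maximum degree and by counting low-degree vertices one degree at a time. It yields one formula for each notion of welfare, and all the comparisons follow from these two formulas.

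**Related work.** The model and the theorem are due to DHHIP. So are the plan of passing from degrees to utilities at small costs, the degree scale $D$ below, and the limiting utility of the privileged group (their Lemma B.3 and its proof). Their paper appeared at FORC 2026. Our numbering and comparisons refer to the March 2025 arXiv text, and we know of no other proof. We do not revisit their results on inequality, which already have short direct proofs.

DHHIP build on the game of Dwork, Hays, Kleinberg and Raghavan (2024). From these two papers we take the observation that individuals who would all gain by linking to one another, possibly in place of a worse contact, must form a clique. Both papers use it to establish reciprocity. We apply it directly to the quantities that determine welfare.

The equilibrium concept is a variant of the pairwise stability of Jackson and Wolinsky (1996). Calvó-Armengol (2004) shows that equilibrium limits asymmetry in a related model of job contacts. Bolte, Immorlica and Jackson (2026) give conditions under which spreading referrals more evenly improves productivity.

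**Organization of the paper.** Section 2 recalls the model. Section 3 states the properties of equilibria that we need, and Section 4 states the welfare results. Section 5 discusses their limits. Appendix A contains the deferred proofs, which rely on no outside results.

## 2 Model

Fix integers $k\ge1$ and $C\ge3$, and a number $\alpha\in(0,1)$. All thresholds below may depend on these three parameters. **Constants in $O(\cdot)$ depend only on $k$ and $C$.**

The population $[n]$ consists of a privileged green group $G$ and an unprivileged blue group $B$, with $|B|\ge\alpha n$. Each individual $i$ independently receives $\ell\in\{0,\dots,C-1\}$ exogenous opportunities with probability $p_{i\ell}$. This probability is $g_\ell$ for greens and $b_\ell$ for blues, and $g$ stochastically dominates $b$.

Let $\beta_i=1-p_{i0}-p_{i1}$ be the probability of having a spare opportunity. We replace a subscript $i$ by $G$ or $B$ when only the group matters. Dominance gives $g_0\le b_0$ and $\beta_B\le\beta_G$. We assume $\beta_B>0$ and $g_0>0$. The first assumption is explicit in DHHIP. The second is implicit in their Fact 3.2, that recommended links always form: if $g_0=0$, a green has no strict reason to accept even a free link.

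Individuals keep one opportunity and send their spares to distinct, uniformly random neighbors, discarding any that remain. Put

$$\mu_i(d)=\sum_{\ell\ge1}\min\{\ell-1,d\}\,p_{i\ell},\qquad q_i(d)=\frac{\mu_i(d)}d .$$

Thus $q_i(d)$ is the probability that $i$, at degree $d\ge1$, passes an opportunity to a given neighbor. The function $\mu_i$ is nondecreasing, $q_i$ is nonincreasing, and

$$\frac{\beta_i}{d}\le q_i(d)\le\min\Big\{\beta_i,\frac{C\beta_i}{d}\Big\}.\tag{1}$$

Write $\mu=\mu_G(C)$. Then $0<\mu\le C$, and $q_G(d)=\mu/d$ for $d\ge C$.

A *policy* is a graph $Q$ of recommended links, with maximum degree at most $k$. Recommended links are free. Any other link is *organic* and costs each endpoint $\gamma>0$. In a network $E$, let $N_i$ be the neighborhood of $i$, let $d_i=|N_i|$, and let $x_j=q_j(d_j)$. The probability that $i$ obtains no opportunity, and the utility of $i$, are

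$$F_i=p_{i0}\prod_{j\in N_i}(1-x_j),\qquad u_i(E)=1-F_i-\gamma\,\big|\{j\in N_i: ij\notin Q\}\big| .$$

Since $x_j\le\beta_j<1$, we always have $F_i>0$.

A network is an *equilibrium* (defection-free pairwise Nash) if two conditions hold:

- No two nonadjacent individuals would each gain strictly by adding the link between them while dropping some, possibly none, of their own links.
- No individual would gain strictly by dropping one link.

A policy has *level $r$* if it recommends exactly $r$ greens to every blue. An equilibrium under such a policy also has level $r$. DHHIP consider policies with $k$ recommendations per person, where a fraction $\rho\in\{0,1/k,\dots,1\}$ of each blue's recommendations cross groups. These have level $\rho k$. Making no recommendations has level $0$, so both of their comparisons are comparisons between levels.

We write $E\succ E'$ if both

$$\sum_i u_i(E)>\sum_i u_i(E')\qquad\text{and}\qquad \min_i u_i(E)>\min_i u_i(E'),$$

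where each network is evaluated under its own policy.

## 3 Equilibrium properties

We first record the consequences of adding or dropping a single link.

**Fact 3.1.** *Every equilibrium $E$ under a policy $Q$ has the following properties.*

*(a) $Q\subseteq E$.*

*(b) If $i\ne j$, $F_i\,q_j(d_j+1)>\gamma$ and $F_j\,q_i(d_i+1)>\gamma$, then $i$ and $j$ are adjacent.*

*(c) If $ij\in E$ is organic, then $\gamma\le p_{i0}\,x_j\prod_{h\in N_i\setminus\{j\}}(1-x_h)$.*

*(d) For every $i$, we have $1\ge u_i\ge 1-p_{i0}\prod_{j:\,ij\in Q}(1-x_j)\ge1-p_{i0}$.*

*(e) If $\gamma>b_0\beta_B$, no blue has an organic link. If $\gamma>g_0\beta_G$, no green has one.*

This is all that Theorem 4.1 requires. For small costs we also need to locate the green degrees. Define

$$f=g_0e^{-\mu},\qquad D=\frac{\mu f}{\gamma},\qquad \lambda=\frac{\mu}{D}=\frac{\gamma}{f}.$$

**Lemma 3.2.** *There is a constant $A\ge C$, depending only on $k$ and $C$, and for each $g$ a number $\gamma_0(g)>0$, such that the following holds. If $b_0\beta_B<\gamma<\gamma_0(g)$, then in every equilibrium under every policy:*

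*(a) every green has degree at most $D+A$;*

*(b) at most $(\lfloor D\rfloor+2)!$ greens have degree at most $D-A$.*

Intuitively, the best-connected green must pay for a contact of nearly the same degree, since otherwise two of its contacts would leave it for each other. That link is worth its cost only if the degree is at most about $D$. In the other direction, greens of a given low degree want to link to one another unless they have a green contact of still lower degree.

Part (a) has no exceptional set. This matters for minimum utility, which a single overconnected green could lower.

## 4 Social welfare analysis

We now state the main theorem of DHHIP.

**Theorem 4.1** (DHHIP, Propositions 5.1 and 5.2)**.** *There are $\bar g_0,\underline b_0\in(0,1)$ and $\underline n$ such that, for all $n\ge\underline n$ and all $g,b$ with $0<g_0\le\bar g_0$ and $b_0\ge\underline b_0$, there are $0<\underline\gamma<\bar\gamma$ for which the following holds at every $\gamma\in(\underline\gamma,\bar\gamma)$.*

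*(a) If $E$ is an equilibrium with $k$ recommendations per person and $\rho=1$, and $E'$ is an equilibrium with no recommendations, then $E\succ E'$.*

*(b) For each cross-group fraction $\rho>0$ there is $\delta\in(0,\rho]$ with the following property. If $E$ and $E'$ are equilibria with $k$ recommendations per person and respective fractions $\rho$ and $\rho'\le\rho-\delta$, then $E\succ E'$.*

Both parts are instances of one comparison.

**Proposition 4.2.** *There are $\varepsilon,\underline b_0\in(0,1)$ and $\underline n$, depending only on $k,C,\alpha$, such that the following holds. Suppose*

$$n\ge\underline n,\qquad 0<g_0\le\varepsilon,\qquad b_0\ge\underline b_0,\qquad \varepsilon\beta_G<\gamma<2\varepsilon\beta_G .$$

*Then $E\succ E'$ for every equilibrium $E$ of level at least $1$ and every equilibrium $E'$ of level $0$.*

Theorem 4.1 follows by taking $\bar g_0=\varepsilon$, $(\underline\gamma,\bar\gamma)=(\varepsilon\beta_G,2\varepsilon\beta_G)$ and $\delta=\rho$.

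At these costs greens form no organic links. DHHIP instead take $\underline\gamma=b_0\beta_B$ and make $\bar\gamma$ so small that green degrees are large. The next result covers that range, and gives the best possible gap $\delta=1/k$.

**Proposition 4.3.** *There is $\bar g_0>0$, depending only on $k,C,\alpha$, such that each $g$ with $0<g_0\le\bar g_0$ has a threshold $\bar\gamma(g)>0$ with the following property. For every $b$ with $b_0\ge1/2$ there is $\underline n(g,b)$ such that, whenever*

$$n\ge\underline n(g,b)\qquad\text{and}\qquad b_0\beta_B<\gamma<\bar\gamma(g),$$

*every equilibrium $E$ of level $r$ satisfies*

$$\frac1n\sum_i u_i(E)=\frac{|G|}n\big(1-(1+\mu)f\big)+\frac{|B|}n\big(1-b_0+b_0r\lambda\big)+O(\gamma),\tag{2}$$

$$\min_i u_i(E)=1-b_0+b_0r\lambda+O(\gamma).\tag{3}$$

*Moreover, $E\succ E'$ for every equilibrium $E'$ of level less than $r$.*

The interval of costs is nonempty once $b_0>1-\bar\gamma(g)$. Intuitively, changing the policy or the equilibrium changes a typical green's utility by only $O(\gamma)$. One more green contact raises a typical blue's utility by about $b_0\lambda\ge\gamma/(2g_0)$, which is much larger when $g_0$ is small.

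The thresholds in Proposition 4.3 depend on the distributions, whereas Theorem 4.1 fixes $\underline b_0$ and $\underline n$ in advance. That order of quantifiers cannot be obtained with $\underline\gamma=b_0\beta_B$. To see this, take

$$(b_0,b_1,b_2)=(1-t,0,t),\qquad (g_0,g_1,g_2)=(t,1-2t,t),$$

with $t>0$ arbitrarily small. For $\gamma>b_0\beta_B$, parts (a) and (e) of Fact 3.1 force $E=Q$. Since $q_G=q_B$, all policies with $k$ recommendations per person then give the same utilities. This is why Proposition 4.2 uses a different interval and allows blues to form organic links.

## 5 Discussion and future work

The welfare comparison needs little information about individual links. An average over the blue group suffices for Theorem 4.1, and bounds on green degrees suffice at small costs.

**Population size.** We have not optimized any constants. In particular, the threshold for $n$ in Proposition 4.3 inherits the factorial in Lemma 3.2(b). It would be useful to determine its true order.

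**Other costs.** We make no claim outside the two intervals in Section 4. Determining exactly which costs make welfare increase with the level is left for future work.

## References

Bolte, L., Immorlica, N., and Jackson, M. O. (2026). The role of referrals in immobility, inequality, and inefficiency in labor markets. *Journal of Labor Economics*, 44(2):447–479.

Calvó-Armengol, A. (2004). Job contact networks. *Journal of Economic Theory*, 115:191–206.

Dwork, C., Hays, C., Hu, L., Immorlica, N., and Perdomo, J. (2025). Inducing efficient and equitable professional networks through link recommendations. arXiv:2503.04542. Conference version in *FORC 2026*, LIPIcs 368, article 13.

Dwork, C., Hays, C., Kleinberg, J., and Raghavan, M. (2024). Equilibria, efficiency, and inequality in network formation for hiring and opportunity. In *ACM Conference on Economics and Computation*. arXiv:2402.13841.

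Jackson, M. O. and Wolinsky, A. (1996). A strategic model of social and economic networks. *Journal of Economic Theory*, 71(1):44–74.

## A Deferred proofs

### A.1 Deferred proofs for Section 3

*Proof of Fact 3.1.* Adding a missing link $ij$ lowers $F_i$ by $F_i\,q_j(d_j+1)>0$. This gives (a) and (b).

Dropping an organic link $ij$ saves $i$ the cost $\gamma$ and raises $F_i$ by the probability that $j$ is the only source of an opportunity for $i$. That probability is therefore at least $\gamma$, which is (c). These events are disjoint for different $j$. They are also disjoint from the event that $i$ receives an opportunity exogenously or along a recommended link. Summing their probabilities gives (d).

Finally, (c) implies $\gamma\le p_{i0}\beta_j$. This is at most $b_0\beta_B$ if $j$ is blue, and at most $g_0\beta_G$ if $i$ is green, which gives (e). ∎

*Proof of Lemma 3.2.* By Fact 3.1(e), all organic links join two greens.

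(a) Let $i$ be a green whose degree $\Delta$ is largest among greens, and put $m=\Delta-k-1$. We may assume $m\ge C$, since otherwise $\Delta=O(1)$. At least $m+1$ neighbors are joined to $i$ by organic links.

One of these neighbors has degree at least $m$. If not, they cannot form a clique, so two of them are nonadjacent. Each of the two would gain by replacing $i$ with the other: the cost is unchanged, and the passing probability rises from $\mu/\Delta$ to at least $q_G(m)=\mu/m$. This contradicts equilibrium.

Apply Fact 3.1(c) to the link from $i$ to this neighbor. At least $m$ other neighbors of $i$ are green, and each passes with probability at least $\mu/\Delta$. Hence

$$\gamma\le g_0\,\frac\mu m\Big(1-\frac\mu\Delta\Big)^m\le\frac{\gamma D}{m}\,e^{\mu(k+1)/\Delta}.$$

So $D\ge m\,e^{-\mu(k+1)/\Delta}\ge m-\mu(k+1)$, and therefore $\Delta\le D+(k+1)(C+1)$.

(b) Put $\varphi(0)=g_0q_G(1)$, and for $d\ge1$ put

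$$\varphi(d)=g_0\,\big(1-q_G(d)\big)^d\,q_G(d+1).$$

We first arrange that $\varphi(d)>\gamma$ for all integers $0\le d\le D-A$. For $d<2C$, it suffices to take $\gamma_0(g)=\min_{d<2C}\varphi(d)>0$. For $d\ge2C$, the inequality $\log(1-t)\ge-t-t^2$ on $[0,1/2]$ gives

$$\frac{\gamma D}{\varphi(d)}\le(d+1)\,e^{\mu^2/d}=d+O(1).$$

The right side is less than $d+A\le D$ if $A$ is large enough.

Now let $L_d$ be the set of greens of degree at most $d$, with $L_{-1}=\varnothing$. Fix $0\le d\le D-A$, and let $K$ consist of the greens of degree exactly $d$ that have no neighbor in $L_{d-1}$.

Every neighbor of a member of $K$ passes with probability at most $q_G(d)$. For green neighbors this follows from the definition of $K$. For blue neighbors it follows from

$$g_0\beta_B\le b_0\beta_B<\gamma<\varphi(d)\le g_0\,q_G(d+1).$$

Thus $F_i\,q_G(d+1)\ge\varphi(d)>\gamma$ for all $i\in K$. By Fact 3.1(b), $K$ is a clique, so $|K|\le d+1$.

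Every other member of $L_d$ belongs to $L_{d-1}$ or has a neighbor there. Hence

$$|L_d|\le d\,|L_{d-1}|+d+1 .$$

Induction gives $|L_d|\le(d+2)!$, which proves (b). ∎

### A.2 Deferred proofs for Section 4

*Proof of Proposition 4.2.* Write $\beta=\beta_G$. Let $\varepsilon\le1/(4k)$ be a small constant, to be fixed at the end, and set

$$\underline b_0=(1-\varepsilon)^{1/(1+C/\varepsilon)}\ge\tfrac34,\qquad \underline n=\frac1{\alpha\varepsilon^2}.$$

Since $\gamma>g_0\beta$, greens have no organic links, so their degrees are at most $k$. In every equilibrium, therefore,

$$1-g_0\le u_i\le1-g_0+k\varepsilon\beta\qquad(i\in G).\tag{4}$$

*Level at least 1.* Each blue has a recommended green neighbor, who passes with probability at least $\beta/k$ by (1). Fact 3.1(d) gives

$$u_i(E)\ge1-b_0+\frac{\beta}{2k}\tag{5}$$

for every blue. The right side is at most $3/4$, so by (4) this bound also holds for every green.

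*Level 0.* In $E'$, blues are linked only to blues. A blue $j$ with an organic link satisfies $\varepsilon\beta<\gamma\le x_j\le C\beta/d_j$, and any other blue has degree at most $k$. So every blue has degree at most $C/\varepsilon$. Since blues pass with probability at most $1-b_0$,

$$F_i\ge b_0^{\,1+C/\varepsilon}\ge1-\varepsilon\qquad(i\in B).$$

By Fact 3.1(b), the set $K=\{j\in B:(1-\varepsilon)\,q_B(d_j+1)>\gamma\}$ is a clique. Hence $|K|\le1+C/\varepsilon=O(\varepsilon|B|)$.

A union bound, followed by counting passed opportunities at their senders, gives

$$\sum_{i\in B}\big(u_i(E')-(1-b_0)\big)\le\sum_{i\in B}\Big(\sum_{j\in N_i}x_j-\gamma(d_i-k)\Big)=\sum_{j\in B}\big(\mu_B(d_j)-\gamma(d_j-k)\big).$$

Every term in the last sum is at most $C\beta+k\gamma=O(\beta)$. For $j\notin K$ we have

$$(1-\varepsilon)\,\mu_B(d_j)\le(1-\varepsilon)\,\mu_B(d_j+1)\le\gamma(d_j+1),$$

so the term is at most $\varepsilon C\beta+(k+1)\gamma=O(\varepsilon\beta)$. Consequently

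$$\min_i u_i(E')\le\frac1{|B|}\sum_{i\in B}u_i(E')\le1-b_0+O(\varepsilon\beta).\tag{6}$$

By (4), (5) and (6), both the average and the minimum utility are larger in $E$ than in $E'$ by at least $\beta\big(\alpha/(2k)-O(\varepsilon)\big)$. This is positive once $\varepsilon$ is small in terms of $k$, $C$ and $\alpha$. ∎

*Proof of Proposition 4.3.* Take $\bar g_0\le1/4$. Choose $\bar\gamma(g)\le\min\{\gamma_0(g),\alpha\}$ so that every $\gamma<\bar\gamma(g)$ satisfies

$$D\ge2A,\qquad \lambda\le\frac1{4k},\qquad \frac\lambda D\le\gamma .$$

This is possible because, for fixed $g$, the three left sides are proportional to $1/\gamma$, $\gamma$ and $\gamma^2$. Note that $\gamma\le\lambda\le C/D$ and $\lambda^2=\mu\lambda/D=O(\gamma)$.

Call an individual *typical* if neither they nor any of their neighbors is a green of degree at most $D-A$. By Lemma 3.2(b), at most $(D+1)(\lfloor D\rfloor+2)!$ individuals are atypical. Since $\gamma>b_0\beta_B>0$, this number is bounded in terms of $g$ and $b$. Choose $\underline n(g,b)$ so that it is at most $b_0\beta_B n$, and hence less than $\gamma n$. As $\gamma<\alpha$, some blue is typical.

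A green neighbor $j$ of a typical individual has degree within $A$ of $D$. Thus $x_j=\mu/d_j\le1/2$, and

$$-\log(1-x_j)=\lambda\big(1+O(1/D)\big).\tag{7}$$

Blues have no organic links, so each individual has at most $k$ blue neighbors. Each passes with probability at most $\beta_B<2\gamma\le1/2$, so together they contribute $O(\gamma)$ to $-\log F_i$.

A typical green has $D+O(1)$ green neighbors and $D+O(1)$ organic links. By (7), and since $f\lambda=\gamma$, its utility is

$$1-g_0e^{-\mu+O(\lambda)}-\gamma\big(D+O(1)\big)=1-(1+\mu)f+O(\gamma).$$

A typical blue has exactly $r$ green neighbors and pays nothing. By (7), its utility is

$$1-b_0e^{-r\lambda+O(\gamma)}=1-b_0+b_0r\lambda+O(\gamma).$$

All utilities lie in $[0,1]$, and fewer than $\gamma n$ individuals are atypical. This proves (2).

Any typical blue gives the upper bound in (3). For the lower bound, Lemma 3.2(a) shows that every blue has utility at least

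$$1-b_0\Big(1-\frac{\mu}{D+A}\Big)^r=1-b_0+b_0r\lambda+O(\gamma).$$

By Fact 3.1(d), every green has utility at least $1-g_0\ge3/4\ge1-b_0+b_0r\lambda$. This proves (3).

Raising $r$ by one raises the main terms of both (2) and (3) by at least $\alpha\lambda/2\ge\alpha\gamma/(2g_0)$. The constants in the $O(\gamma)$ errors depend only on $k$ and $C$. So this increase exceeds the combined errors for $E$ and $E'$ once $\bar g_0$ is small in terms of $k$, $C$ and $\alpha$. Hence $E\succ E'$. ∎
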